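# Confidential Communication over Parallel Fading Paths with a Roaming Attacker: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidential communication through untrusted relays when the attacker may change relays, at most once every $\tau$ blocks, and reads the memory of each relay it enters. The queues that make opportunistic scheduling efficient then leak information. We consider parallel multi-hop paths without overhearing, under i.i.d. block fading that satisfies moment, balance and curvature conditions. As $\tau\to\infty$, the secrecy capacity falls short of its value against a stationary attacker by $\Theta(\tau^{-2/3})$. This order is attained by forwarding relays with perfect secrecy, even if the attacker foresees the channels. It cannot be improved by randomized coding at the relays, even if the attacker's moves ignore the channels. For deterministic relays on two-hop paths, with i.i.d. links of which one is active at a time, we also find the exact coefficient under perfect secrecy. It is determined by the Dirichlet eigenvalue of a polytope, and has a closed form for two relays.

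## I. Introduction

A relay that is safe today may be captured tomorrow, and a captured relay may be cleaned and returned to service. An attacker who can hold only one node at a time need not hold the same node forever.

Sarikaya, Koksal and Ercetin [1] keep messages confidential from any single relay by combining end-to-end secrecy encoding with queue-based scheduling. Their algorithm comes within $O(1/H)$ of the optimal utility at the price of queues of size $O(H)$. Long queues are harmless against their attacker, who stays at one node and sees every packet passing through it anyway. In this paper we ask what the queues cost when the attacker can move.

The difficulty already appears in the diamond network of [1]. To convey a bit $b$, the source draws a random bit $N$.

**(1)** The source sends $N$ to relay 1 and $b\oplus N$ to relay 2.

**(2)** Relay 2 forwards its bit. Relay 1 waits for a better channel.

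**(3)** The attacker, who was at relay 2, moves to relay 1 and finds $N$ in the queue.

The attacker learns $b$ without ever holding two nodes. Relay 1 could have avoided this by transmitting at once, but it would have used a poor channel.

**Attacker model:** The attacker is passive, occupies one relay at a time, and stays at least $\tau$ blocks between moves. It sees what the occupied relay stores and receives. Relays can erase data, but nobody knows where the attacker is.

Charging one backlog per move to the guarantees of [1] suggests a loss of $1/H+H/\tau$, which is at best of order $\tau^{-1/2}$. The true loss is smaller. For parallel paths without overhearing, under Assumptions A1–A4 of Section III, we prove the following.

**(a)** A loss of $O(\tau^{-2/3})$ is achievable with perfect secrecy. The scheduler confines the cumulative link flows to a polytope of size $B$. This costs $O(B^{-2})$ in throughput and leaks at most $B$ per move.

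**(b)** Every scheme loses $\Omega(\tau^{-2/3})$, whatever coding and private randomness the relays use.

**(c)** For statistically identical deterministic relays on two-hop paths, under perfect secrecy, the same polytope governs the converse. The two coefficients agree when the links are i.i.d. and one is active at a time. With two relays and unit-mean exponential link rates, the capacity is then
$$\tfrac{25}{48}-(5.45\ldots+o(1))\,\tau^{-2/3}.$$

Finally, we extend (a) to general topologies with several sessions, under analogous conditions.

## II. Related Work

Secrecy over several paths rests on secret sharing [2] and the wiretap channel of type II [3]. Cut-set bounds for wiretap networks are given in [4], and the secure capacity of a diamond network with scheduling constraints is found in [5]. In [1], [4] and [5] the attacker does not move.

Mobile adversaries were introduced by Ostrovsky and Yung [6]. Mobile eavesdroppers on graphs are studied in [7] and [8], with feasibility or round complexity as the objective. The closest capacity result is due to Ahmadi and Safavi-Naini [9], whose eavesdropper reselects its paths at fixed intervals. Their paths neither fade nor store data. When the communicating parties can use all paths, mobility costs them nothing beyond a field-size correction. The loss studied here comes from fading and storage together, and we know of no earlier characterization of it.

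On the control side, Berry and Gallager [10] showed that buffers of size $B$ cost order $B^{-2}$ on a fading link. Neely [11] extended this to several users, up to a logarithmic factor. Barrier functions are used for backpressure in [12]. The link between confining a diffusion at quadratic cost and a Dirichlet eigenvalue is classical [13], [14]. So is the product of sines that describes non-colliding particles on a circle [15], [16]. We borrow these ideas. Our contribution is to identify the polytope that a roaming attacker imposes, and to prove converses against coded schemes, which need not have queues in any usual sense.

## III. System Model

A source is joined to a destination by $m\ge2$ internally disjoint directed paths, each containing at least one relay. Let $L$ be the set of links. Relay $j$ has incoming link $a_j$ and outgoing link $d_j$. Let $\mathcal V$ be the collection of link sets that may be active together. The relays are half duplex, so no such set contains both $a_j$ and $d_j$.

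The vectors $R(t)=(R_e(t))_{e\in L}$ of link rates are i.i.d. over blocks. The feasible transmissions in state $R$ are
$$\mathcal M(R)=\bigcup_{I\in\mathcal V}\{\mu:\ 0\le\mu_e\le R_e\,1\{e\in I\}\text{ for all }e\}.$$
A *schedule* chooses $\mu(t)\in\mathcal M(R(t))$ as a function of $R(1),\dots,R(t)$, which are public. We write $S(t)=\mu(1)+\dots+\mu(t)$.

In block $t$, link $e$ delivers $N_1\mu_e(t)$ symbols of a finite alphabet, up to a bounded rounding error. Only its receiver hears them. The general model of [1] also lets idle nodes overhear, which we exclude. In the half-duplex diamond of [1], both maximal link sets keep both relays busy.

The source may randomize. Each relay starts with an empty memory. In every block it computes its output and new memory from its old memory, its input, the public information and fresh private coins. A relay without coins is *deterministic*.

An *itinerary* splits the blocks $1,\dots,n$ into stays, with consecutive stays at different relays. Every stay except the first and last has at least $\tau$ blocks. A stay $(u,v]$ reveals the relay's memory at time $u$, and its inputs and coins in blocks $u+1,\dots,v$. Let $Z$ be everything revealed.

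Rates are in message symbols per $nN_1$. The message $W$ is uniform, and the decoding error probability must vanish as $n,N_1\to\infty$. We define two capacities.

- $C(\tau)$ requires deterministic relays and *perfect secrecy*: $Z$ is independent of $W$ for every channel realization and every itinerary. The attacker may thus plan with knowledge of all future channels.
- $C^+(\tau)$ allows arbitrary relays. It requires only $I(W;Z\mid R(1),\dots,R(n))=o(nN_1)$ symbols, uniformly over itineraries fixed in advance.

Clearly $C(\tau)\le C^+(\tau)$.

Let $h(q)=\mathbb E\max_{\mu\in\mathcal M(R)}q\cdot\mu$, and let $\mathbf 1$ be the all-ones vector. We assume the following.

**A1.** $\mathbb E|R|^3<\infty$.

**A2.** For some vector $p$ with positive entries, $p\cdot\mu$ almost surely has a unique maximizer $\mu^*(R)$ in $\mathcal M(R)$, and $\mathbb E\mu^*=r\mathbf 1$ with $r>0$.

**A3.** For $q\perp\mathbf 1$ we have $h(p+q)=h(p)+\frac12q^T\Gamma q+o(|q|^2)$. Both $\Gamma$ and $\Sigma=\mathbb E[\mu^*\mu^{*T}]$ are positive definite on $\mathbf 1^\perp$.

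**A4.** With $p$ scaled so that $p\cdot\mathbf 1=m-1$, the numbers $\omega_i=1-\sum_{e\in\text{path }i}p_e$ are positive.

Assumptions A2 and A4 say that every link is a bottleneck and every path is worth attacking. Note that $\sum_i\omega_i=1$. Assumption A3 says that the rate region is curved at the operating point. Section VIII verifies all four for two interference models under Rayleigh fading.

Against a stationary attacker the secrecy capacity is
$$C^*=h(p)=(m-1)r,$$
the total flow less the flow on one path, as in [1]. Appendix C includes a proof.

## IV. Confidential Encoding Rates for a Confined Schedule

Define
$$K=\{x\in\mathbb R^L:\ x_{d_j}<x_{a_j}\text{ for all }j,\quad x_{a_i}<x_{d_j}+1\text{ for all relays }i\ne j\}.$$
Think of $x$ as the vector of cumulative link flows. The first inequalities keep the queues nonnegative. The second limit the gain from a move from $i$ to $j$.

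The set $K$ is nonempty, since it contains every small vector that strictly decreases along each path. On $K$, the coordinates of links at distinct relays differ by less than 1. Hence any two coordinates differ by less than 2.

**Theorem 1.** *Let $B$ be a positive integer and let $x(0)\le0$. Suppose a schedule keeps $x(t)=x(0)+S(t)$ in $BK$ for all $t$ and all channel realizations, and $\mathbb P(\min_ex_e(n)\ge n\rho)\to1$. Then*
$$C(\tau)\ge(m-1)\rho-B/\tau .$$

The proof is in Appendix A. The relays only forward and erase.

## V. Network Control against a Roaming Attacker

Call a set or function on $\mathbb R^L$ *shift-invariant* if adding a multiple of $\mathbf 1$ does not affect it. A *domain* is a nonempty, open, convex, shift-invariant set $\Omega$ with $\Omega\cap\mathbf 1^\perp$ bounded. Compactness is always understood modulo $\mathbf 1$.

Let $\lambda(\Omega)$ be the least Dirichlet eigenvalue of $-\operatorname{tr}(\Sigma\nabla^2)$ on shift-invariant functions on $\Omega$. Let $\psi_\Omega$ be its positive eigenfunction with maximum 1. It is smooth in $\Omega$ and tends to zero at the boundary. The eigenvalue is unchanged by translation, does not increase when $\Omega$ grows, and satisfies $\lambda(b\Omega)=\lambda(\Omega)/b^2$.

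A linear change of variables turns the operator into the Laplacian. We may therefore use two theorems of Brascamp and Lieb [17, Section 6]:

- $\psi_\Omega$ is log-concave;
- $\lambda(\theta\Omega+(1-\theta)\Omega')\le\theta\lambda(\Omega)+(1-\theta)\lambda(\Omega')$ for $0\le\theta\le1$.

Write $\lambda=\lambda(K)$. Let $\gamma_-$ and $\gamma_+$ be the least and greatest values of $q^T\Gamma q/q^T\Sigma q$ over nonzero $q\perp\mathbf 1$. For $0<\eta\le1$ define the barrier
$$V=\frac{1+\eta}{\eta\gamma_-}\,\psi_\Omega^{-\eta}\ \text{ on }\Omega,\qquad V=\infty\ \text{ elsewhere.}\tag{1}$$

**Control Algorithm:** Take $\Omega=K$, $B=\lceil(\lambda\tau/\gamma_-)^{1/3}\rceil$, and any $x(0)\in BK$ with $x(0)\le0$.

**(1) End-to-end encoding:** The source encodes as in Appendix A and assigns equally many coded symbols to each path.

**(2) Scheduling:** In block $t$, choose $\mu(t)\in\mathcal M(R(t))$ to maximize
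$$p\cdot\mu-V\big((x(t-1)+\mu)/B\big),\tag{2}$$
and set $x(t)=x(t-1)+\mu(t)$.

**(3) Forwarding:** Each relay sends symbols in order of arrival and erases each symbol it has sent.

**Theorem 2.** *Under A1–A4, as $\tau\to\infty$,*
$$C(\tau)\ge C^*-\Big[\tfrac32(\lambda/\gamma_-)^{1/3}+o(1)\Big]\tau^{-2/3}.$$
*The Control Algorithm approaches this coefficient as $\eta\to0$.*

The proof is in Appendix B. The choice $\mu=0$ is always available, so the state never leaves $BK$. Secrecy therefore holds for every channel realization. The statistics affect only the rate.

## VI. Limits for Coded Schemes

A relay could try to protect its backlog by sending a one-time pad ahead, encrypting later arrivals with it, and erasing the pad. One might also hope that an attacker without channel knowledge does much less harm. Neither changes the exponent.

**Theorem 3.** *Under A1–A4 there is $c>0$ such that $C^+(\tau)\le C^*-c\,\tau^{-2/3}$ for all large $\tau$. Hence $C^*-C(\tau)$ and $C^*-C^+(\tau)$ are both $\Theta(\tau^{-2/3})$.*

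For $C(\tau)$ we can say more.

**Theorem 4.** *Assume A1–A4, and let each path have exactly one relay. Suppose the law of $R$, the collection $\mathcal V$ and the vector $p$ are invariant under permutations of the paths. Then*
$$C(\tau)\le C^*-\Big[\tfrac32(\lambda/\gamma_+)^{1/3}-o(1)\Big]\tau^{-2/3}.$$

The proofs are in Appendices C and D. Theorems 2 and 4 agree whenever $\Gamma$ is proportional to $\Sigma$ on $\mathbf 1^\perp$.

In the proof of Theorem 4, the attacker times each move within a short window. Its gain measures the size of the smallest polytope, with the same facet directions as $K$, that contains the schedule during that window. The scheduler must either pay this gain or pay to keep the polytope small.

## VII. General Topologies

Consider now any half-duplex directed network without overhearing, with finitely many sessions whose endpoints are trusted. Session $s$ sends flow $f_P$ on each path $P$ of a set $\mathcal P_s$. Let $r_e$ be the total flow on link $e$, and discard unused links.

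**Theorem 5.** *Suppose that A1–A3 hold with $r=1$ for the normalized rates $R_e/r_e$. Then forwarding relays achieve, for all sessions simultaneously and with perfect secrecy, the rates*
$$\sum_{P\in\mathcal P_s}f_P-\max_{\text{relays }j}\ \sum_{P\in\mathcal P_s:\,j\in P}f_P-O(\tau^{-2/3}).$$

The first two terms are the rate that [1, Theorem 1] assigns to this routing when there is no overhearing. The proof is in Appendix E. We claim no converse in this generality.

## VIII. Examples

Let the link rates be i.i.d., with density $f$ and distribution function $F$. We take them either exponential or of the Rayleigh form $\log(1+X)$ with $X$ exponential. Then A1 holds. In both examples below, symmetry gives A2 and A4 with $p_e=(m-1)/|L|$.

### A. One active link at a time

Let the paths have equal length. For positive $q$,
$$\frac{\partial h}{\partial q_e}=\int_0^\infty yf(y)\prod_{k\ne e}F(q_ey/q_k)\,dy .$$
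Differentiate in $q_k$ at $q=p$, and note that the Hessian annihilates $p$ by homogeneity. On $\mathbf 1^\perp$ this gives $\Gamma=\nu I$, while $\Sigma=\sigma I$, where
$$\nu=\frac{|L|^2}{m-1}\int_0^\infty y^2f(y)^2F(y)^{|L|-2}dy,\qquad \sigma=\frac{\mathbb E\max_eR_e^2}{|L|}.$$
Thus A3 holds, and $\gamma_-=\gamma_+=\nu/\sigma$.

**Corollary 1.** *In this example, with one relay on each of the $m$ paths,*
$$\lim_{\tau\to\infty}\tau^{2/3}\big(C^*-C(\tau)\big)=\frac32\Big(\frac{\Lambda_m\sigma^2}{\nu}\Big)^{1/3},$$
*where $\Lambda_m$ is the least Dirichlet eigenvalue of the Laplacian on $K\cap\mathbf 1^\perp$. Moreover, $\Lambda_2=5\pi^2$.*

**Proof:** The limit follows from Theorems 2 and 4, since $\lambda=\sigma\Lambda_m$. For $m=2$, put $y=(x_{d_1},\,x_{a_1},\,x_{d_2}+1,\,x_{a_2}+1)$. Then $K$ is the set $y_1<y_2<y_3<y_4<y_1+2$. The function
$$\prod_{k<l}\sin\frac{\pi(y_l-y_k)}2$$
is positive there and vanishes on the boundary. By the Vandermonde identity, it is a multiple of $\det(e^{\mathrm i\pi\theta y_l})$, with rows indexed by $\theta\in\{\pm\frac12,\pm\frac32\}$. It is therefore an eigenfunction with eigenvalue $\pi^2\sum\theta^2=5\pi^2$. A positive eigenfunction belongs to the least eigenvalue. ∎

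The four link counters are thus ordered points on a circle. The gradient of $\log\psi_K$, which directs the correction to the weights in (2), is the cotangent repulsion of Dyson's circular Brownian motion [15], [16].

For $m=2$ and unit-mean exponential rates, $C^*=25/48$, $\sigma=415/288$ and $\nu=115/54$. These give the coefficient $5.45\ldots$ quoted in the Introduction.

### B. The half-duplex diamond

The diamond of [1] has $\mathcal V=\{\{a_1,d_2\},\{a_2,d_1\}\}$. Let $\tilde R$ be $R$ with the signs of coordinates $a_2$ and $d_1$ reversed. For positive $q$,
$$h(q)=\tfrac12\mathbb E[q\cdot R]+\tfrac12\mathbb E|q\cdot\tilde R|.$$
Integrate out one coordinate and differentiate twice. This shows that $\Gamma$ is $\mathbb E[\tilde R\tilde R^T\mid p\cdot\tilde R=0]$ times the density of $p\cdot\tilde R$ at zero. The conditional law spans $\mathbf 1^\perp$, and the values of $\mu^*$ span $\mathbb R^4$. Hence A3 holds, and Theorems 2–4 apply.

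For unit-mean exponential rates, $\Gamma$ and $\Sigma$ have common eigenvectors on $\mathbf 1^\perp$. Their eigenvalues are $(3,\frac12,\frac12)$ and $(\frac{39}{16},\frac{13}{16},\frac{13}{16})$ respectively. Our two coefficients then differ by a factor of $2^{1/3}$.

## IX. Conclusion

Against a roaming attacker, backlog costs secrecy as well as delay. On parallel fading paths satisfying A1–A4, the best compromise loses $\Theta(\tau^{-2/3})$ in rate, and buffers of order $\tau^{1/3}$ attain it. We determined the coefficient in the setting of Corollary 1 and bounded it for the half-duplex diamond. The exact coefficient for randomizing relays, and a converse for general topologies, remain open.

## Appendix A: Proof of Theorem 1

We may assume that the claimed rate is positive. Put
$$N=\lfloor N_1n\rho\rfloor,\qquad z=N+\lfloor n/\tau+1\rfloor N_1B .$$
Over a field with at least $mN$ elements, the source forms a polynomial of degree less than $mN$. Its lowest $z$ coefficients are uniformly random, and the others are the message. The coded symbols are its values at $mN$ distinct points. Together they determine the message. Any $z$ of them are uniform whatever the message is.

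Assign $N$ symbols to each path and number them. By time $t$, let link $e$ have carried the first
$$n_e(t)=\min\{N,\max\{0,\lfloor N_1x_e(t)\rfloor\}\}$$
symbols of its path. This needs at most $\lceil N_1\mu_e(t)\rceil$ symbols in block $t$. Since $x(t)\in BK$,
$$n_{d_j}(t)\le n_{a_j}(t),\qquad n_{a_i}(t)\le n_{d_j}(t)+N_1B\quad(i\ne j).$$
By the first inequality and the half-duplex constraint, relays send only symbols they have already received.

A stay $(u,v]$ at relay $j$ reveals the symbols numbered $n_{d_j}(u)+1,\dots,n_{a_j}(v)$. Consider stays $(t_{l-1},t_l]$ at relays $j_l$, for $l=1,\dots,k$. The number of symbols revealed is at most
$$\sum_{l=1}^k\big[n_{a_{j_l}}(t_l)-n_{d_{j_l}}(t_{l-1})\big]\le N+\sum_{l=1}^{k-1}\big[n_{a_{j_l}}(t_l)-n_{d_{j_{l+1}}}(t_l)\big]\le z,$$
because $k-1\le n/\tau+1$. This proves perfect secrecy.

Decoding succeeds whenever $\min_ex_e(n)\ge n\rho$. The rate $(mN-z)/(nN_1)$ tends to $(m-1)\rho-B/\tau$. ∎

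## Appendix B: Proof of Theorem 2

The two lemmas below use only A1–A3, and not the topology. For shift-invariant $V$, put
$$G(x,R)=\max_{\mu\in\mathcal M(R)}\Big\{p\cdot\mu-V\Big(\frac{x+\mu}B\Big)+V\Big(\frac xB\Big)\Big\},$$
$$\mathcal LV=\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac12\nabla V^T\Gamma\,\nabla V .$$
Call $V$ *regular* if it is shift-invariant, smooth, and bounded together with its first three derivatives.

**Lemma 1.** *If $V$ is regular, then as $B\to\infty$, uniformly in $x$,*
$$\mathbb E\,G(x,R)=h(p)-\big(\mathcal LV(x/B)+o(1)\big)/B^2 .$$

**Proof:** Let $q=\nabla V(x/B)$, so that $q\perp\mathbf 1$, and let $M=\nabla^2V(x/B)$. The expression being maximized is
$$(p-q/B)\cdot\mu-\mu^TM\mu/(2B^2)+O(|R|^3/B^3).$$
Let $\mu'$ maximize its first term, and let $\mu''$ maximize the whole expression. Up to the error term, $G-(p-q/B)\cdot\mu'$ lies between $-\mu'^TM\mu'/(2B^2)$ and $-\mu''^TM\mu''/(2B^2)$.

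Both $\mu'$ and $\mu''$ maximize $p\cdot\mu$ to within $O(|R|/B)$. By A2 and compactness of $\mathcal M(R)$, they converge to $\mu^*$ almost surely, uniformly in $x$. By dominated convergence, both quadratic forms have mean $\operatorname{tr}(\Sigma M)+o(1)$. Finally, $\mathbb E[(p-q/B)\cdot\mu']=h(p-q/B)$, to which A3 applies. ∎

For a domain $\Omega$, the function $\varphi=-\log\psi_\Omega$ is convex, has minimum 0, and tends to infinity at the boundary. The eigenvalue equation reads
$$\operatorname{tr}(\Sigma\nabla^2\varphi)=\lambda(\Omega)+Q,\qquad Q=\nabla\varphi^T\Sigma\nabla\varphi .\tag{3}$$

**Lemma 2.** *Let $\Omega$ be a domain and let $\varepsilon>0$. For every sufficiently small $\eta$, and then all sufficiently large $B$, rule (2) with barrier (1) keeps $x(t)$ in $B\Omega$ from any start in $B\Omega$. Moreover, with probability tending to one as $n\to\infty$,*
$$\frac{p\cdot x(n)}n\ge h(p)-\frac{\lambda(\Omega)/(2\gamma_-)+\varepsilon}{B^2}.$$

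**Proof:** Confinement holds because $\mu=0$ is feasible. For the same reason $G\ge0$. Write $\kappa=\lambda(\Omega)/(2\gamma_-)$. We will show that, for some constant $c$ and all $x\in B\Omega$,
$$\mathbb E\min\{G(x,R),c|R|\}\ge h(p)-(\kappa+\varepsilon/2)/B^2.\tag{4}$$
This suffices. The truncated variables have bounded second moments, so the weak law for martingale differences applies to them. Also, $V\ge0$ gives $\sum_{t\le n}G(x(t-1),R(t))\le p\cdot x(n)+O(1)$.

*Choice of $\eta$.* Put $w=(1+\eta)e^{\eta\varphi}/\gamma_-$. Then
$$\nabla V=w\nabla\varphi,\qquad\nabla^2V=w(\nabla^2\varphi+\eta\nabla\varphi\nabla\varphi^T).$$
By (3) and the definition of $\gamma_-$,
$$2\mathcal LV\le w\big[\lambda(\Omega)-(1+\eta)(e^{\eta\varphi}-1)Q\big]\le w\big[\lambda(\Omega)-\eta\varphi Q\big].$$
Convexity gives $\varphi\le|\nabla\varphi|\operatorname{diam}(\Omega\cap\mathbf 1^\perp)$, so $Q\ge c_0\varphi^2$ with $c_0>0$. The last bracket can therefore be positive only where $\eta\varphi=O(\eta^{2/3})$. There $w\to1/\gamma_-$ uniformly as $\eta\to0$. Fix $\eta$ so small that $\mathcal LV\le\kappa+\varepsilon/4$ throughout $\Omega$.

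*States near the boundary.* Let $y=x/B$ satisfy $\varphi(y)>U$, where the constant $U$ is chosen below. Write $g=|\nabla\varphi(y)|$ and $w=w(y)$. Both are as large as we wish when $U$ is large, and we assume that both are at least 1.

By (3) and convexity, $\|\nabla^2\varphi\|\le c_1(1+|\nabla\varphi|^2)$ for some $c_1\ge1$. Along a segment of length $1/(5c_1g)$ from $y$, the gradient therefore has norm at most $2g$, and $\varphi$ rises by less than 1. So the segment stays in $\Omega$, and $\|\nabla^2V\|\le c_2wg^2$ on it. With $q=\nabla V(y)/B$, for which $|q|=wg/B$, we obtain
$$V(y+\mu/B)-V(y)\le q\cdot\mu+\frac{c_2|q|^2|\mu|^2}w\quad\text{whenever }|\mu|\le\frac w{5c_1|q|}.\tag{5}$$

By A3 and convexity of $h$, there is $c_3>0$ such that
$$h(p-q)\ge h(p)+c_3\min\{|q|,|q|^2\}\qquad(q\perp\mathbf 1).$$
Put $s_0=\max\{1,2h(p)/c_3\}$, $\theta=\min\{1,s_0/|q|\}$ and $s=\theta|q|$. Then
$$\theta h(p-q)\ge h(p)+c_4s^2,\qquad c_4=\min\{c_3/s_0,\ h(p)/s_0^2\}.\tag{6}$$
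For $\theta=1$ this is immediate. For $\theta<1$ the left side is at least $c_3s_0\ge2h(p)$.

Let $\mu'$ maximize $(p-q)\cdot\mu$, and let $E$ be the event $|R|\le w/(5c_1s)$. Use the feasible vector $\theta\mu'$ on $E$, and the vector 0 otherwise. By (5),
$$G\ge\big[\theta(p-q)\cdot\mu'-c_2s^2|R|^2/w\big]1_E .$$
The right side is at most $c|R|$ for $c=|p|+s_0$. Moreover, $\mathbb E[|R|1_{E^c}]\le(5c_1s/w)^2\,\mathbb E|R|^3$. Hence
$$\mathbb E\min\{G,c|R|\}\ge\theta h(p-q)-c_5s^2/w,$$
where $c_5$ does not depend on $U$, $B$ or $x$. Choose $U$ so large that $w\ge c_5/c_4$. Then (6) gives (4).

*Interior states.* The set $\{\varphi\le U\}$ is compact in $\Omega$. Take a regular function $\tilde V$ that equals $V$ within some distance $\delta$ of this set, and define $\tilde G$ from it. If $\varphi(x/B)\le U$ and $|R|\le\delta B$, then $G=\tilde G$. For large $B$ we also have $0\le\tilde G\le c|R|$. By A1, $\mathbb E[|R|;|R|>\delta B]=o(B^{-2})$. Lemma 1 applied to $\tilde V$ now gives (4). ∎

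To prove Theorem 2, take $\Omega=K$. The coordinates of $x(n)$ differ by less than $2B$, so $\min_ex_e(n)\ge p\cdot x(n)/(m-1)-2B$. Lemma 2 and Theorem 1 give
$$C(\tau)\ge C^*-\frac{\lambda/(2\gamma_-)+\varepsilon}{B^2}-\frac B\tau .$$
Substitute the value of $B$, let $\tau\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 3

Select one relay on each path as a *target*, and consider an itinerary that visits only targets. A *free interval* of a target is a maximal interval in which it is unoccupied. A *cut* selects $a_j$ or $d_j$ in each free block of each target $j$. Its *value* is the sum of $\mu_e(t)$ over the selected pairs $(e,t)$.

**Lemma 3.** *Fix the channel realization, and let $Y$ be the symbols on the cut. The destination's estimate $\hat W$ is conditionally independent of $W$ given $(Y,Z)$ in each of the following cases.*

*(i) The selected link is constant on each free interval.*

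*(ii) The relays are deterministic, and each free interval of $j$ selects $a_j$ up to some time and $d_j$ afterwards.*

**Proof:** For (i), let two parties simulate the network. The first holds the source and the relays upstream of the targets. The second holds the downstream relays and the destination. A target belongs to the second party during free intervals that select its incoming link, and to the first party at all other times.

The parties announce the cut symbols, the memory of a target at the start of each stay, and its inputs and coins during the stay. These announcements determine the memory at the end of the stay, so they suffice to run the simulation. The transcript is $(Y,Z)$. The parties' private variables are independent at the start. They remain independent given the transcript, since a transcript imposes a separate condition on each party's variables. The first party holds $W$ and the second computes $\hat W$.

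For (ii), the memory of a target at the start of a free interval is empty or determined by $Z$. Its outputs are then determined by $(Y,Z)$ in the first part of the interval, and belong to $Y$ in the second part. Its outputs during stays are determined by $Z$. Thus $(Y,Z)$ determines everything the targets send. ∎

For each channel realization, Lemma 3 and Fano's inequality give
$$H(W)\le I(W;Z)+H(Y)+1+\mathbb P(\hat W\ne W)H(W).$$
Averaging, we find that an achievable rate is at most
$$\liminf\ \mathbb E[\text{value of the cut}]/n .\tag{7}$$
The cut may depend on the whole channel realization. For $C(\tau)$, so may the itinerary. For $C^+(\tau)$, the itinerary may be random but must be independent of the channels.

Define the scheduling loss $\Delta(t)=p\cdot\mu^*(R(t))-p\cdot\mu(t)\ge0$. Then
$$\mathbb E\,p\cdot S(n)=nC^*-\sum_{t\le n}\mathbb E\Delta(t).\tag{8}$$
For regular $V$, put $\xi(x,R)=p\cdot\mu^*(R)-G(x,R)$. The definition of $G$ gives, for every $x$,
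$$\Delta(t)\ge\xi(x,R(t))-V\Big(\frac{x+\mu(t)}B\Big)+V\Big(\frac xB\Big).\tag{9}$$
Here $|\xi|=O(|R|/B)$, and $\mathbb E\,\xi(x,R)=(\mathcal LV(x/B)+o(1))/B^2$ by Lemma 1. In this appendix and the next we take $B=\tau^{1/3}$.

*A random cut.* Independently on each path $i$, draw a link $e_i$, choosing $e$ with probability $p_e/(1-\omega_i)$. Take a relay incident to $e_i$ as the target. Let $a$ and $d$ be the links of the first relay on path 1. Use that relay as the target whenever $e_1\in\{a,d\}$.

Suppose first that the attacker stays forever on path $i$, chosen with probability $\omega_i$. If we select the drawn links on the other paths, then link $e$ is cut with probability $p_e$. By (7) and (8), the stationary capacity is at most $C^*$. Theorem 2 gives equality.

Now let the attacker move. Put $\ell_0=\lceil(\tau+1)/\min_i\omega_i\rceil$, and draw $\ell$ uniformly from $\{\ell_0,\dots,2\ell_0-1\}$. The attacker visits the targets cyclically, with a uniformly random phase. Its stay on path $i$ is within one block of $\omega_i\ell/(1-\omega_1)$, rounded so that the stays on paths $2,\dots,m$ total $\ell$. Every stay has at least $\tau$ blocks, and the period is $\Theta(\tau)$.

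Selecting the drawn links now cuts link $e$ in any given block with probability $p_e+O(1/\tau)$. The expected value of this cut is $\mathbb E\,p\cdot S(n)+O(n/\tau)$.

*Improving the cut.* Let $D=S_a-S_d$. When $e_1\in\{a,d\}$, select instead the lighter of these two links on each free interval $(u,u+\ell]$ of path 1. Each of the two was drawn with probability at least $\min\{p_a,p_d\}$, independently of the channels and the timing. The expected saving on the interval is therefore at least $\min\{p_a,p_d\}\,|D(u+\ell)-D(u)|$.

Given $\ell$, each time $u$ starts such an interval with probability $\Theta(1/\tau)$. So, for a constant $c_6>0$, the total expected saving is at least
$$J=\frac{c_6}{\tau\ell_0}\sum_{u=0}^{n-2\ell_0}\ \sum_{\ell=\ell_0}^{2\ell_0-1}\mathbb E\,|D(u+\ell)-D(u)| .$$

*Saving and scheduling loss cannot both be small.* Let $f\perp\mathbf 1$ be the vector with $f\cdot x=x_a-x_d$. Take $V(x)=-\delta\cos y$, where $y=f\cdot x$. Then
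$$\mathcal LV=\tfrac12\delta\,(f^T\Sigma f)\cos y-\tfrac12\delta^2(f^T\Gamma f)\sin^2y .$$
For a small fixed $\delta>0$, there is $c_7>0$ with $\mathcal LV+c_6|y|\ge c_7$ everywhere. To see this, treat $|y|\le1$ and $|y|>1$ separately.

Apply (9) with $x=S(u+\ell)-S(u)$ and $t=u+\ell+1$. This $x$ is independent of $R(t)$. On averaging over $\ell$, the terms in $V$ telescope to $O(1/\ell_0)$. Since $B^3=\tau$, we get
$$\frac1{\ell_0}\sum_\ell\mathbb E\Big[\Delta(u+\ell+1)+\frac{c_6}\tau|D(u+\ell)-D(u)|\Big]\ge\frac{c_7-o(1)}{B^2}.$$
Summing over $u$ gives
$$\sum_{t\le n}\mathbb E\Delta(t)+J\ge(n-2\ell_0)(c_7-o(1))\tau^{-2/3}.$$
By (7) and (8), $C^+(\tau)\le C^*-(c_7-o(1))\tau^{-2/3}+O(1/\tau)$. The last assertion of the theorem follows from Theorem 2. ∎

## Appendix D: Proof of Theorem 4

By symmetry, all first-hop links have the same weight $p_a$, all second-hop links have the same weight $p_d$, and $p_a+p_d=1-1/m$. Put $\ell=\lfloor\tau^{5/6}\rfloor$. For a window starting at time $t$, write $X(k)=S(t+k)-S(t)$ and define
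$$A_t(e,e')=\max_{0\le k\le\ell}\big(X_e(k)-X_{e'}(k)\big)\ge0,$$
$$b_t=\frac1{m(m-1)}\sum_{i\ne j}\big[A_t(a_i,d_j)+A_t(d_j,a_j)\big].$$

*The attack.* Begin with a nominal itinerary that repeats an Euler tour of the complete directed graph on the relays. Each stay has $\tau+\ell$ blocks, and the phase is uniformly random. The period is $T=m(m-1)(\tau+\ell)$.

On each free interval $(u,v]$ of relay $j$, select $a_j$ up to the *split time* $u+\lfloor(v-u)p_a/(p_a+p_d)\rfloor$, and select $d_j$ afterwards. Restrict the itinerary and the cut to the blocks $1,\dots,n$. Link $e$ is cut in any given block with probability $p_e+O(1/\tau)$.

Now look at the channel realization. Postpone each move and each split with nominal time $t\in[0,n-\ell]$ by the most favorable $k\in[0,\ell]$.

- Postponing a move from $i$ to $j$ replaces $a_i$ by $d_j$ on $(t,t+k]$. The best choice saves $A_t(a_i,d_j)$.
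- Postponing a split of $j$ replaces $d_j$ by $a_j$ on $(t,t+k]$. The best choice saves $A_t(d_j,a_j)$.

Stays still have at least $\tau$ blocks. For large $\tau$ the windows concerning any one relay are disjoint, so the savings add and Lemma 3(ii) applies. A given time is a nominal move from $i$ to $j$ with probability $1/T$, and a nominal split of $j$ with probability $(m-1)/T$. By (8), the expected value of the cut is at most
$$nC^*-\sum_{t\le n}\mathbb E\Delta(t)-\sum_{t=0}^{n-\ell}\frac{\mathbb Eb_t}{\tau+\ell}+O(n/\tau).\tag{10}$$

Let $\kappa=\lambda/(2\gamma_+)$ and $c_*=\min_{b>0}(\kappa/b^2+b)=\frac32(\lambda/\gamma_+)^{1/3}$. We claim that, uniformly over $t$ and over schedules,
$$\mathbb E\Big[\frac1\ell\sum_{k=1}^\ell\Delta(t+k)+\frac{b_t}\tau\Big]\ge\frac{c_*-o(1)}{B^2}.\tag{11}$$
Since $\ell=o(\tau)$, summing (11) over $t$ and using (10) and (7) proves the theorem.

*Enclosing the schedule.* If $b_t>c_*B$, the bracket in (11) already exceeds $c_*/B^2$. Suppose that $b_t\le c_*B$, and fix $\delta>0$. Round $A_t(a_i,d_j)/B$ up to a multiple of $\delta$, add $\delta$, and call the result $\alpha_{ij}$. Obtain $\alpha_j$ from $A_t(d_j,a_j)/B$ in the same way. The array $\alpha$ belongs to a finite set that does not depend on $\tau$. Define the domain
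$$\Omega_\alpha=\{x:\ x_{a_i}-x_{d_j}<\alpha_{ij}\ \ (i\ne j),\quad x_{d_j}-x_{a_j}<\alpha_j\}.$$
All the points $X(k)/B$ lie in the compact subset $\Omega'_\alpha$ where each inequality has slack at least $\delta$. Let $b(\alpha)$ be the mean of $\alpha_{ij}+\alpha_j$ over $i\ne j$. Then $b(\alpha)\le b_t/B+4\delta$.

Subtracting $\alpha_j$ from each coordinate $x_{d_j}$ translates $\Omega_\alpha$ to
$$\{x:\ x_{a_i}-x_{d_j}<\alpha_{ij}+\alpha_j\ \ (i\ne j),\quad x_{d_j}<x_{a_j}\}.$$
The images of this set under the $m!$ permutations of the relays all have the same eigenvalue, because $\Sigma$ is invariant. Their Minkowski average is contained in $b(\alpha)K$. The Brascamp–Lieb inequality therefore gives
$$\lambda(\Omega_\alpha)\ge\lambda/b(\alpha)^2 .$$

Take a regular $V_\alpha$ equal to $-\gamma_+^{-1}\log\psi_{\Omega_\alpha}$ near $\Omega'_\alpha$. By (3) and the definition of $\gamma_+$,
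$$\mathcal LV_\alpha\ge\frac{\lambda(\Omega_\alpha)}{2\gamma_+}\ge\frac\kappa{b(\alpha)^2}\quad\text{on }\Omega'_\alpha .$$

*Removing the dependence on the future.* The realized $\alpha$ depends on the whole window, so we control all arrays at once. For each fixed $\alpha$, define $\xi_\alpha$ from $V_\alpha$ as in (9). Let $M_\alpha$ be the sum over $k=1,\dots,\ell$ of $\xi_\alpha(X(k-1),R(t+k))$ minus its conditional mean given the past. These are martingale differences of size $O(|R|/B)$, so $\mathbb E|M_\alpha|=O(\sqrt\ell/B)$.

Summing (9) with the realized $\alpha$ gives, on every sample path with $b_t\le c_*B$,
$$\sum_{k=1}^\ell\Delta(t+k)\ge\frac\ell{B^2}\Big(\frac\kappa{b(\alpha)^2}-o(1)\Big)-O(1)-\sum_{\alpha'}|M_{\alpha'}| .$$
The last two terms have expectation $O(\tau^{1/12})$, while $\ell/B^2\sim\tau^{1/6}$. Also, $\kappa/b(\alpha)^2+b_t/B\ge c_*-4\delta$. This proves (11) with $c_*-4\delta$ in place of $c_*$, and $\delta$ is arbitrary. ∎

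## Appendix E: Proof of Theorem 5

Apply Lemma 2 to the normalized rates, with
$$\Omega=\{x:|x_e-x_{e'}|<1\text{ for all }e,e'\},\qquad x(0)=0,\qquad B=\lceil\tau^{1/3}\rceil .$$
There is a deterministic $n'=n(1-O(B^{-2}))$ such that $\min_ex_e(n)\ge n'+|L|B$ with probability tending to one. Write $[y]=\min\{n',\max\{0,y\}\}$.

Assign $\lfloor N_1f_Pn'\rfloor$ coded symbols to path $P$. If $e$ is the $k$th link of $P$, let it have carried the first $\lfloor N_1f_P[x_e(t)-kB]\rfloor$ of them by time $t$. These counts do not increase along $P$, because the coordinates of $x(t)$ differ by less than $B$. They respect the link capacities up to rounding, because $\sum_{P\ni e}f_P=r_e$. All symbols arrive with probability tending to one.

Fix a link $e_0$. A stay $(u,v]$ at relay $j$ reveals at most
$$N_1f_P\big([x_{e_0}(v)]-[x_{e_0}(u)]+O(B)\big)$$
symbols of each path $P$ through $j$. Summing over the at most $n/\tau+2$ stays, the attacker sees at most
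$$N_1\Big(n'\max_j\sum_{P\in\mathcal P_s:\,j\in P}f_P+O(B)(n/\tau+2)\Big)$$
symbols of session $s$. Encode each session independently as in Appendix A, with this many random coefficients. The loss in rate is $O(B^{-2}+B/\tau)=O(\tau^{-2/3})$. ∎
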